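# How many dual solutions does reduced cost filtering need without an ideal formulation? (applied to the traveling salesman problem)

Claude

*Autonomous unpublished manuscript*

## Abstract

When a weighted global constraint on $n$ variables has an ideal linear formulation, the reduced costs of $n$ dual solutions achieve arc-consistency. Claus, Cambazard, Apeloig and Hoppenot proved this and suggested extending the analysis to other relaxations. We show that the bound fails once subtour inequalities are added to the assignment formulation. There are traveling salesman instances on $n$ cities, with 0/1 costs, in which $\Omega(n^2)$ arcs can each be removed by a reduced cost of the subtour relaxation, while no dual solution removes two of them. This remains true if the relaxation is solved again after each removal.

We then ask how much is saved by ignoring marginal cases. The *level* of an arc is its largest value in a fractional solution that respects the cost bound. For fixed $\varepsilon\in(0,1)$ and large $n$, the worst-case number of dual solutions needed to remove all arcs of level at most $\varepsilon$ lies between $n^{1+\varepsilon/2}$ and $n^{1+16\varepsilon}$. It is $\Theta(n^2)$ if $\varepsilon>1/2$, and $O(n^{2-\delta})$ for some $\delta>0$ if $\varepsilon<1/2$. The upper bounds are existence statements. The lower bounds also hold for the symmetric problem and for edge removal with Held–Karp multipliers.

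## 1. Introduction

Reduced cost filtering removes a value when a dual solution proves it too expensive. The technique goes back to the work of Dantzig et al. (1954) on the Traveling Salesman Problem (TSP), and Focacci et al. (1999) brought it to constraint programming. Its strength depends on the dual solution used (Sellmann, 2004), so several methods try more than one. They optimize the choice (Bajgiran et al., 2017; de Lima et al., 2023), perturb the multipliers of a 1-tree relaxation (Boudreault and Quimper, 2021), or reuse the iterates of the simplex algorithm (Yamagishi et al., 2026). The benchmark for these methods is *probing*, or *strong fixing*, which solves one linear program (LP) per variable-value pair.

For ideal formulations, far fewer dual solutions are needed. Claus et al. (2022), building on German et al. (2017) and Claus et al. (2020), show that one suffices for the 0/1 encoding of a constraint without costs, and that $n$ suffice in general. They also give assignment instances where $n$ are needed to obtain all exact reduced costs. This is the largest previous lower bound we know of for constraints with assignment costs. Their conclusion proposes to study the best reduced costs of an arbitrary relaxation.

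We carry out this study for the subtour relaxation of the TSP. Let $N(n,\varepsilon)$ be the worst-case number of dual solutions needed to remove all arcs of level at most $\varepsilon$. Probing removes exactly the arcs of level below 1, so $N(n,\varepsilon)\le n(n-1)$.

We first prove two lower bounds.

- For fixed $\varepsilon>1/2$ we have $N(n,\varepsilon)=\Theta(n^2)$, so probing is optimal up to a constant factor. For $\varepsilon=3/4$, each of $\Omega(n^2)$ arcs needs a dual solution of its own (Theorem 1).
- No fixed $\varepsilon>0$ restores a linear bound: $N(n,\varepsilon)\ge n^{1+\varepsilon/2}$ for large $n$ (Theorem 2).

Both hold with 0/1 costs, with non-optimal dual solutions allowed, and with domains updated between dual solutions. We then show, for arbitrary costs, that the threshold $1/2$ is sharp (Theorem 3) and that the exponent $1+\Theta(\varepsilon)$ has the right order (Theorem 4).

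Section 2 defines the model. Section 3 embeds linear systems in the subtour relaxation. Sections 4 and 5 prove the lower and upper bounds, and Section 6 treats the symmetric TSP.

## 2. Preliminaries on reduced cost filtering

Let $V$ be a set of $n$ vertices, each with a successor variable. A variable-value pair is an arc $uv$, $u\ne v$, of cost $c_{uv}$. The constraint WeightedCircuit requires a Hamiltonian circuit of cost at most $\overline Z$. Its *subtour relaxation* is

$$L=\{x\ge0:\ x(\delta^+(v))=x(\delta^-(v))=1\ \ \forall v,\quad x(E(S))\le|S|-1\ \ \forall\,\emptyset\ne S\subsetneq V\},$$

where $E(S)$ is the set of arcs inside $S$. We write $L(G)$ when the available arcs are those of a digraph $G$. Under the degree equations,

$$d_x(S):=x(\delta^+(S))=|S|-x(E(S))=\tfrac12\sum_{uv}x_{uv}\,|\mathbf 1_S(u)-\mathbf 1_S(v)|.$$

So $d_x$ is symmetric and submodular, and the subtour inequality of $S$ reads $d_x(S)\ge1$.

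Write $L=\{x\ge0:Ax\ge b\}$. A *dual solution* is any $\pi\ge0$ whose reduced costs $r=c-\pi A$ are nonnegative. Its value is $w=\pi b$, and it *removes* the arcs $e$ with $w+r_e>\overline Z$. This is the test used in Algorithm 1 of Claus et al. (2022). It rests on the inequality

$$cx\ge w+rx\qquad\forall x\in L.\tag{1}$$

**Definition 1 (Level).** Let $Q=\{x\in L:cx\le\overline Z\}$, which we always assume nonempty. The *level* of an arc $e$ is $\max\{x_e:x\in Q\}$.

**Property 1 (Sets removed by one dual solution).** *A set $I$ of arcs can be removed by a single dual solution if and only if $x(I)<1$ for all $x\in Q$.*

*Proof.* Suppose that a dual solution removes $I$ and that $x\in Q$ has $x(I)\ge1$. By (1), $\overline Z-w\ge rx\ge0$. But $r_e>\overline Z-w$ on $I$, so $rx>\overline Z-w$, a contradiction. The converse is a routine use of duality and is proved in the Annex. ∎

**Observation 1 (The ideal case).** Suppose that $L$ were integral, and let $I$ consist of the values of one variable that have level below 1. The face $x(I)=1$ cannot meet $Q$, since its cheapest vertex would then be a 0/1 point of $Q$ using a value of $I$. Property 1 thus recovers the bound of $n$ dual solutions.

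**Definition 2 (Families and rounds).** For $\varepsilon<1$, $N(n,\varepsilon)$ is the maximum, over instances on $n$ vertices, of the least number of dual solutions that together remove all arcs of level at most $\varepsilon$. A *round* takes a dual solution of the relaxation restricted to the current domains and deletes the arcs it removes.

A dual solution remains feasible when arcs are deleted. A lower bound on the number of rounds is therefore also a lower bound on $N$.

## 3. Linear systems inside the subtour relaxation

A *system* consists of:

- variables with values in $[0,1]$;
- linear equations on these variables, with integer coefficients;
- a bipartite graph $\Gamma$ in which each node has one of the variables as its *demand*.

A *solution* gives values to the variables and a flow $\xi\ge0$ to the edges of $\Gamma$. The equations must hold, and the *load* of each node (the total flow on its edges) must equal its demand. The *size* of a system is the number of variables and nodes plus the sum of the absolute values of the coefficients. Edges are not counted.

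For $F\subseteq E(\Gamma)$, the system is *flexible outside $F$* if every variable takes both values 0 and 1 among the 0/1 solutions, and every edge outside $F$ carries flow 1 in some 0/1 solution.

The next lemma uses the two-way path familiar from NP-hardness proofs for Hamiltonian circuits. Billera and Sarangarajan (1996) gave a related encoding for integer TSP polytopes. Here the fractional points must be controlled as well.

**Lemma 1 (Embedding).** *There is an absolute constant $C$ with the following property. For every system of size $s$ that is flexible outside $F$, and every $n\ge Cs$, there is a digraph $G$ on $n$ vertices, having the edges of $\Gamma$ among its arcs, such that:*

*(a) the restrictions to $E(\Gamma)$ of the points of $L(G)$ are exactly the flows of the solutions;*

*(b) every arc of $G$ outside $F$ lies on a Hamiltonian circuit of $G$.*

*Proof.* **Removing the equations.** For each variable $y$, add a variable $\bar y$ and the equation $y+\bar y=1$. Substitute $\bar y-1$ for $-y$. Each equation now says that a list of variables, with repetitions, sums to an integer $b$. By flexibility, $b$ lies between 1 and the length of the list.

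Replace the equation by a new complete bipartite component. It has one left node per entry of the list, with that variable as demand, and $b$ right nodes of constant demand 1. This component has a flow exactly when the equation holds. For a 0/1 solution, the flow can be a matching through any prescribed edge whose left node has demand 1. So flexibility is preserved, and there are $O(s)$ nodes.

**The digraph.** Order the nodes, left nodes first. A node $w$ with a variable demand gets three vertices $p_w,m_w,q_w$ and the four arcs $p_w\leftrightarrow m_w\leftrightarrow q_w$. A node of constant demand gets one vertex $p_w=q_w$. Let $W$ be the set of all these vertices. The other $h>|W|$ vertices form a complete digraph $D$, the *depot*. Add the following arcs.

- For each edge $ww'$ of $\Gamma$, with $w$ on the left, add $p_w\to q_{w'}$.
- Add arcs from all of $D$ to $q_w$ for each left node $w$, and from $p_w$ to all of $D$ for each right node $w$.
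- For each variable, let $w_1,\dots,w_j$ be the nodes having it as demand, in order. Add the *links* $q_{w_i}\to p_{w_{i+1}}$, arcs from all of $D$ to $p_{w_1}$, and arcs from $q_{w_j}$ to all of $D$.

**From points to solutions.** Let $x\in L(G)$. The four arcs at $m_w$ have total value 2, and each of the two 2-cycles has value at most 1. Hence

$$x_{q_wm_w}=x_{m_wp_w}=y_w,\qquad x_{p_wm_w}=x_{m_wq_w}=1-y_w$$

for some $y_w\in[0,1]$. A link is the only other arc leaving its tail and the only other arc entering its head. So $y_w$ is the same for all nodes of a variable. The degree equation of $p_w$ for a left node, or of $q_w$ for a right node, says that the load of $w$ equals its demand.

**From solutions to points.** Use the same formulas, give each link the value $1-y$, and give the edges of $\Gamma$ their flow.

Let $\emptyset\ne S\subseteq W$, and let $S_1$ be its intersection with the first gadget that it meets. Then $x(E(S_1))\le|S_1|-1$. Arcs between gadgets go forward, so all other arcs of $E(S)$ enter $S\setminus S_1$. Thus $x(E(S))\le|S|-1$.

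In particular $\sigma=|W|-x(E(W))$ satisfies $1\le\sigma<h$. The missing in-degrees and the missing out-degrees in $W$ each sum to $\sigma$, and they occur only where depot arcs are available. Spread each of them evenly over $D$, and give every arc inside $D$ the value $(h-\sigma)/(h(h-1))$. All degree equations now hold.

It remains to check the sets $S\cup D'$ with $S\subseteq W$ and $D'\subseteq D$. If $S=\emptyset$, then $x(E(D'))\le|D'|-1$ because $\sigma\ge1$. The case $S=W$ follows by complementation. Otherwise, with $\theta=|D'|/h$,

$$d_x(S\cup D')\ge(1-\theta)\,d_x(S)+\theta\,d_x(S\cup D)=(1-\theta)\,d_x(S)+\theta\,d_x(W\setminus S)\ge1.$$

This proves (a).

For a 0/1 solution, the arcs of value 1 inside $W$ form $\sigma<h$ disjoint paths covering $W$. They can be joined through $D$ into a Hamiltonian circuit, which uses an arc inside $D$. Flexibility and the symmetry between depot vertices give (b). ∎

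The *instance of the system* has complete domains, cost 0 on the arcs of $G$, cost 1 elsewhere, and $\overline Z=0$. It has a circuit of cost 0, and $Q=L(G)$.

**Property 2 (Slow removal).** *Consider a system that is flexible outside $F$. Suppose that $\xi_e\le\varepsilon<1$ for all solutions and all $e\in F$. Suppose also that every $I\subseteq F$ with $|I|>K_0$ admits a solution with $\xi(I)=1$ and $\xi(F\setminus I)=0$. Then, in the instance of the system, the arcs of $F$ have level at most $\varepsilon$, and no round removes more than $K_0$ of them.*

*Proof.* The bound on the levels is Lemma 1(a). By Lemma 1(b), the arcs of $G$ outside $F$ are consistent and are never deleted. Suppose that a round removes $I\subseteq F$ with $|I|>K_0$. The solution given for $I$ extends to a point of cost 0 that uses only arcs present at the start of that round. This contradicts Property 1. ∎

The same proof applies if all inconsistent arcs outside $F$ are deleted for free.

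## 4. Analysis of the worst case

We begin with the quadratic bound. The idea is to let both ends of an arc limit its value, in such a way that either end, but not both, can be fully open.

**Theorem 1 (Quadratically many dual solutions).** *Let $K\ge2$ be an integer, and let $n$ be at least a suitable absolute constant times $K$. There is a satisfiable instance on $n$ vertices, with 0/1 costs, that has a set of $\Omega(n^2)$ arcs of level at most $\frac12+\frac1{2K}$ of which no round removes more than $K-1$. In particular, $N(n,\varepsilon)=\Theta(n^2)$ for every fixed $\varepsilon\in(1/2,1)$.*

*Proof.* Let $F$ be a complete bipartite graph with $k$ nodes on each side. All its left nodes have the same demand $y$, and all its right nodes have the same demand $y'$. Give each node a private neighbor whose demand is a new variable. This neighbor absorbs whatever demand $F$ leaves unused. With slack variables $z_i$, impose

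$$Ky+Ky'+z_1+\dots+z_{K+1}=K+1.$$

The 0/1 solutions with $(y,y')\in\{(0,0),(1,0),(0,1)\}$ show that the system is flexible outside $F$. Its size is $O(k+K)$, so we can take $k=\Theta(n)$.

Every solution has $\xi_e\le\min(y,y')\le\frac{K+1}{2K}$ on $F$. Now let $I\subseteq F$ have at least $K$ edges.

- If $I$ has two disjoint edges, put flow $1/2$ on both, with $y=y'=1/2$.
- Otherwise $I$ is a star, say with its center on the left. Put flow $1/K$ on $K$ of its edges, with $y=1$ and $y'=1/K$.

In both cases $K(y+y')\le K+1$, so the private neighbors and the slacks complete a solution. Apply Property 2. ∎

For $K=2$, every one of these $\Omega(n^2)$ arcs needs its own dual solution. With an ideal formulation, the same 0/1 encoding would need one dual solution in total.

Small levels require another construction. A system of small size cannot afford a capacity on each edge, and it sees only the loads. We therefore use a graph of large girth, in which the loads nearly determine a flow of small total mass. Such graphs play a similar role in the embedding lower bounds of Matoušek (1996).

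**Theorem 2 (No fixed level gives a linear bound).** *Let $g\ge4$ be even and $\kappa>0$. Suppose that, for all large $\nu$, there is a bipartite graph with at most $\nu$ nodes, girth at least $g$ and $\Omega(\nu^{1+\kappa})$ edges. Fix $\varepsilon\in(2/g,1)$ and $\delta>0$. For all large $n$, some satisfiable instance with 0/1 costs needs at least $n^{1+\kappa-\delta}$ rounds to lose all its arcs of level at most $\varepsilon$.*

*In particular, $N(n,\varepsilon)\ge n^{1+\varepsilon/2}$ for every fixed $\varepsilon\in(0,1)$ and all large $n$.*

*Proof.* Fix an integer $t$ with $\frac{1+\kappa}{1+2/t}>1+\kappa-\delta$, and then an integer $K\ge2$ with $t/K+2/g\le\varepsilon$. Let $F$ be the given graph.

Label its edges by distinct words of length $t$ over an alphabet of $\lceil|F|^{1/t}\rceil$ letters. For each position and each letter, form the subgraph of the edges having that letter in that position. Call the nonempty ones $F_1,\dots,F_T$, and put $F_0=F$. Then $T=O(\nu^{2/t})$, and each edge lies in exactly $t$ of $F_1,\dots,F_T$. Isolated nodes are omitted throughout.

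**The system.** Take a main copy of $F$, with flow $\xi$. Its node $w$ has demand $y_w$ and a private neighbor of demand $s_w$. The load that $F$ puts on $w$ is therefore $y_w-s_w$. Take also disjoint copies of $F_0,\dots,F_T$, with flows $\xi^j$ and demands $y^j_w$. We read $y^j_w=0$ when $w$ is not in $F_j$. With slack variables $z_i$, impose

$$K(y_w-s_w)+y^0_w=\sum_{j=1}^Ty^j_w\quad\forall w,\tag{2}$$

$$\sum_{j=1}^T\ \sum_{w\text{ left}}y^j_w+z_1+\dots+z_K=K.\tag{3}$$

The size is $O(\nu^{1+2/t})$. After filling in the slacks, each of the following is a 0/1 solution:

- the zero flow;
- one unit on a private edge;
- $\xi^0_e=\xi^j_e=1$, for any $j\ge1$ and $e\in F_j$.

So the system is flexible outside the main copy of $F$.

**The levels.** Summing (2) over the left nodes and using (3) gives

$$K\xi(F)+\xi^0(F)=\sum_{j\ge1}\xi^j(F_j)\le K.\tag{4}$$

Fix an edge $e=ab$ with $a$ on the left, and let

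$$\psi(w)=\min\{1,\ \mathrm{dist}_{F-e}(a,w)/(g-1)\}.$$

Then $\psi(a)=0$ and $\psi(b)=1$, and $\psi$ changes by at most $1/(g-1)$ along every other edge. For a flow $\zeta$, put $\Psi(\zeta)=\sum_{uv}\zeta_{uv}(\psi(v)-\psi(u))$, with $u$ on the left. This is a linear function of the loads of $\zeta$. Hence (2) gives

$$K\Psi(\xi)+\Psi(\xi^0)=\sum_{j\ge1}\Psi(\xi^j).$$

By (4), the left side is at least $K\xi_e-K(1-\xi_e)/(g-1)$. The right side is at most $t+K/(g-1)$, because $e$ lies in $t$ of the subgraphs and $\xi^j_e\le1$. Therefore $\xi_e\le t/K+2/g\le\varepsilon$.

**Large sets.** Let $I\subseteq F$ have more than $(K-1)^t$ edges. In some position, its labels show at least $K$ different letters. So there are distinct edges $e_1,\dots,e_K\in I$ and distinct indices $j_1,\dots,j_K\ge1$ with $e_i\in F_{j_i}$. Set $\xi_{e_i}=1/K$ and $\xi^{j_i}_{e_i}=1$, set all other flows and all slacks to 0, and let the demands equal the loads. This is a solution with $\xi(I)=1$.

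Take $\nu=\Theta(n^{1/(1+2/t)})$. By Property 2, at least $|F|/(K-1)^t$ rounds are needed, and this exceeds $n^{1+\kappa-\delta}$ for large $n$.

For the last claim, the deletion argument of Erdős (1959) allows $\kappa=1/(g-3)$. Indeed, keep each edge of a balanced complete bipartite graph with probability a small constant times $\nu^{-1+1/(g-3)}$, and delete one edge from each cycle shorter than $g$. Let $g$ be the least even integer with $2/g<\varepsilon$. Then $g-2\le2/\varepsilon$, so $\kappa>\varepsilon/2$. ∎

**Example 1.** Incidence graphs of projective planes have $g=6$ and $\kappa=1/2$. So $N(n,\varepsilon)\ge n^{3/2-o(1)}$ for every fixed $\varepsilon\in(1/3,1)$.

## 5. Tightness of the lower bounds

In this section the costs and domains are arbitrary, and $F$ is the set of arcs of level at most $\varepsilon<1$. Fix a vertex $\rho$. A family of sets is *laminar* if any two of its members are nested or disjoint.

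**Lemma 2 (Certificates).** *For each $e\in F$ there are $\lambda_e\ge0$, vectors $\alpha^e,\beta^e$, and a laminar family $\mathcal L_e$ of nonempty subsets of $V\setminus\{\rho\}$ with weights $z^e_S>0$, such that the vector*

$$r^e_{uv}=\lambda_ec_{uv}+\alpha^e_u+\beta^e_v+\sum_{S\in\mathcal L_e:\ u,v\in S}z^e_S$$

*satisfies $r^e\ge0$, $r^e_e\ge1$ and*

$$r^ex+\sum_{S\in\mathcal L_e}z^e_S\,(d_x(S)-1)\le\varepsilon\qquad\forall x\in Q.\tag{5}$$

*Proof.* Complementary sets give equivalent inequalities, so we keep only the sets avoiding $\rho$. Take an optimal solution of the dual of $\max\{x_e:x\in Q\}$. The left side of (5) equals

$$\lambda_ecx+\sum_u\alpha^e_u+\sum_v\beta^e_v+\sum_S z^e_S(|S|-1),$$

which is at most the dual objective.

Laminarity follows by the usual uncrossing. Suppose that $S$ and $S'$ have positive weights, intersect, and are not nested. Move equal weight from them to $S\cap S'$ and $S\cup S'$. This preserves the objective and the total weight, decreases no entry of $r^e$, and increases $\sum z^e_S|S|^2$. So a solution maximizing this last sum, for given $\lambda_e,\alpha^e,\beta^e$ and total weight, is laminar. ∎

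For nonempty $R\subseteq F$, let $r^R$ be the average of the vectors $r^e$, $e\in R$, and put

$$I(R)=\{f:\ r^R_f>\max_{x\in Q}r^Rx\}.$$

No $x\in Q$ has $x(I(R))\ge1$. By Property 1, **one dual solution removes $I(R)$**. By (5), $I(\{e\})$ contains every $f$ with $r^e_f>\varepsilon$.

The case $m=3$ of the next lemma is the three-way cut inequality of Lovász (1979), a standard tool for near-minimum cuts (Benczúr, 1995).

**Lemma 3 (Sets with private vertices).** *Let $x\in L$ and $m\ge3$. Suppose that $S_1,\dots,S_m$ have a common vertex and that each contains a vertex lying in none of the others. Then $\sum_id_x(S_i)\ge2m-2$.*

*Proof.* Let $\chi(w)$ be the number of sets containing $w$. Consider the $2m-2$ nonempty proper sets

$$P_i=\{w\in S_i:\chi(w)=1\}\quad(1\le i\le m),\qquad T_j=\{w:\chi(w)\ge j\}\quad(3\le j\le m).$$

It suffices to show that two vertices $w,w'$ are separated by no more of these sets than of the sets $S_i$.

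If $\chi(w)=\chi(w')=1$, the two counts agree. Otherwise at least $|\chi(w)-\chi(w')|$ of the $S_i$ separate them, and at most that many new sets do. This is clear if neither value is 1. If $\chi(w)=1$, the number of separating new sets is 1 when $\chi(w')=0$, and $1+(\chi(w')-2)$ when $\chi(w')\ge2$. ∎

### 5.1. The threshold one half

A *grid* is a set of arcs of the form $\{ab:a\in U_1,\ b\in U_2\}$. We call $U_1$ its *rows* and $U_2$ its *columns*. These two sets are disjoint because there are no loops.

We use the product Ramsey theorem (Graham et al., 1990). For fixed $i,j$, color the pairs formed by $i$ rows and $j$ columns with a fixed number of colors. Then every large enough grid has a monochromatic subgrid of any prescribed size.

**Lemma 4 (Grids).** *For every $\varepsilon<1/2$ there is an $M$ with the following property. Every $M\times M$ grid in $F$ contains a nonempty set $R$ and an arc $f\in I(R)$ such that the row or the column of $f$ contains no arc of $R$.*

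*Proof.* Choose an integer $m$ with $4/m<1/2-\varepsilon$, put $\eta=1/m$, and take $M$ large enough for the extractions below. Suppose that the conclusion fails. Taking $R=\{e\}$ shows that $r^e_f\le\varepsilon$ for all distinct arcs $e,f$ of the grid.

For a vector $p$, rows $a\ne a'$ and columns $b\ne b'$, write

$$\Delta(p)=p_{ab}+p_{a'b'}-p_{ab'}-p_{a'b}.$$

This vanishes on vectors of the form $\alpha_u+\beta_v$.

**Step 1: the costs become negligible.** Let $e_0$ maximize $\lambda_e$ over the grid, and delete its row and column. By Ramsey's theorem, pass to a subgrid on which $r^{e_0}$ varies by at most $\eta$.

Order $V$ so that the sets of $\mathcal L_{e_0}$ are intervals. Keeping half of the rows and half of the columns, we may assume that all rows precede all columns, or the reverse. The sets of $\mathcal L_{e_0}$ that contain both a row and a column now form a chain. Let $\varphi(w)$ be the weight of those that contain $w$. The laminar term of $r^{e_0}_{ab}$ is then $\min(\varphi(a),\varphi(b))$.

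Halving again, we may assume that this minimum is always attained at the row, or always at the column. Then $\Delta$ vanishes on it, so $\lambda_{e_0}|\Delta(c)|\le2\eta$. It follows that

$$\lambda_e|\Delta(c)|\le2\eta\quad\text{for every remaining arc }e.\tag{6}$$

**Step 2: homogeneity.** Order the rows and the columns. Color each row and pair of columns $b<b'$ by $\lfloor r^{ab}_{ab'}/\eta\rfloor$ and $\lfloor r^{ab'}_{ab}/\eta\rfloor$, where $a$ is the row. Do the same with rows and columns exchanged. Ramsey's theorem gives an $(m+1)\times(m+1)$ subgrid that is monochromatic for both colorings.

Let $\mu$ be the largest value of $r^e_f$ over distinct arcs $e,f$ in a common row or column of this subgrid. By symmetry, assume that it is attained in a row, with $f$ after $e$. Then

$$r^{ab}_{ab'}\ge\mu-\eta\quad\text{for all }a\text{ and all }b<b'.\tag{7}$$

**Step 3: sets that isolate an arc.** Let $e=ab$ belong to the subgrid, and let $O$ be the set of its other rows and columns. Let $Y_e$ be the weight of the sets of $\mathcal L_e$ that separate $\{a,b\}$ from $O$. We claim that

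$$Y_e\ge Y:=1-2\mu-2\eta.$$

For each set of $\mathcal L_e$ that does not separate $a$ from $b$, consider its side that avoids $a$ and $b$. These sides form a laminar family. Among those that do not contain $O$, take the maximal traces on $O$ and complete them with singletons. This partitions $O$ into at least two parts, so some row $a'$ and some column $b'$ lie in different parts.

Every set of $\mathcal L_e$ that separates $\{a,b\}$ from $\{a',b'\}$ is therefore counted in $Y_e$. With (6),

$$1-2\mu\le\Delta(r^e)=\lambda_e\Delta(c)+\sum_Sz^e_S\,(\mathbf 1_S(a)-\mathbf 1_S(a'))(\mathbf 1_S(b)-\mathbf 1_S(b'))\le2\eta+Y_e.$$

**Step 4: averaging.** Fix a row $a$, and let $b_1<\dots<b_{m+1}$ be the columns. Take $R=\{ab_1,\dots,ab_m\}$ and $f=ab_{m+1}$. By (7), $r^R_f\ge\mu-\eta$.

Let $x\in Q$, and suppose first that $Y>0$. For each $i\le m$, choose a set $S_i$ counted in $Y_{ab_i}$, with probability proportional to its weight. Complement it if necessary so that it contains $a$. Lemma 3 applies, with private vertices $b_i$, and gives $\sum_i(d_x(S_i)-1)\ge m-2$. Taking expectations and averaging (5) over $R$,

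$$r^Rx\le\varepsilon-(1-2\eta)Y\le\varepsilon-Y/2+2\eta.$$

The final bound also holds when $Y\le0$, directly by (5). It equals $\varepsilon-\frac12+\mu+3\eta$, which is less than $\mu-\eta$. So $f\in I(R)$, a contradiction. ∎

**Theorem 3 (Subquadratic below one half).** *For every fixed $\varepsilon<1/2$ there is $\delta>0$ such that $N(n,\varepsilon)=O(n^{2-\delta})$.*

*Proof.* Let $\delta=1/(2M^2)$, with $M\ge2$ from Lemma 4. Suppose that the set $F'\subseteq F$ of arcs not yet removed has at least $n^{2-\delta}$ elements.

By two applications of Jensen's inequality, at least $n^{2M-1/2}$ pairs of $M$-tuples of vertices have all their row-to-column arcs in $F'$. At most $M^2n^{2M-1}$ of these pairs repeat a vertex. So there are $\Omega(n^{2M-1/2})$ labeled $M\times M$ grids in $F'$.

Apply Lemma 4 to each of them. In a constant fraction of these grids, $R$ and $f$ occupy the same positions. Say that the column of $f$ contains no arc of $R$. Some choice of the other $2M-1$ vertices occurs in $\Omega(\sqrt n)$ of these grids, which then have the same $R$ and distinct arcs $f$. Hence one dual solution removes $\Omega(\sqrt n)$ arcs of $F'$.

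After $O(n^{3/2})$ such steps, fewer than $n^{2-\delta}$ arcs of $F$ remain. Remove them one at a time. ∎

### 5.2. Small levels

We now replace grids by short cycles. The following lemma uses the count of monotone paths with which Győri et al. (2018) bound ordered graphs without bordered cycles. Its proof is in the Annex.

**Lemma 5 (A cycle with a corner).** *Consider a bipartite graph whose two sides are linearly ordered and have at most $\nu$ nodes each. Let $k\ge2$ and $t$ be positive integers with $t^k>\nu$. If the graph has more than $kt\nu$ edges, it has a cycle of length at most $2k$ on which the smallest left node and the smallest right node of the cycle are consecutive.*

Fix $x^*\in Q$. Call a nonempty set $S\subseteq V\setminus\{\rho\}$ *thin* if $d_{x^*}(S)<7/6$. By (5), the sets of $\mathcal L_e$ that are not thin have total weight at most $6\varepsilon$.

Let $H(u,v)$ be the intersection of the thin sets containing $u$ and $v$, or $V$ if there are none. For $o\in V$, write $w\preceq_ow'$ if $w\in H(o,w')$. This relation is a preorder, and $w\preceq_ow'$ implies $H(o,w)\subseteq H(o,w')$.

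**Lemma 6 (Chains and centers).**

*(a) For every $o$, $V$ can be partitioned into two chains of $\preceq_o$.*

*(b) Every arc $uv$ can be given a center in $H(u,v)$ so that $\sum_on_o\le2n(1+\ln n)$, where $n_o$ is the number of vertices incident with an arc of center $o$.*

*Proof.* (a) Suppose that $b_1,b_2,b_3$ are pairwise incomparable. For $i\ne j$, some thin set $S_{ij}$ contains $o$ and $b_i$ but not $b_j$. For $\{i,j,l\}=\{1,2,3\}$, put $S_i=S_{ij}\cap S_{il}$. The union $S_{ij}\cup S_{il}$ avoids $\rho$, so submodularity gives

$$d_{x^*}(S_i)<\tfrac76+\tfrac76-1=\tfrac43.$$

This contradicts Lemma 3 with $m=3$. Dilworth's theorem now gives the two chains.

(b) As in the least-element lists of Cohen (1997), order $V$ uniformly at random and take the first vertex of $H(u,v)$ as the center. For fixed $u$, the sets $H(u,v)$ form two chains under inclusion, by (a). Along one chain, the expected number of distinct first vertices is at most $\sum_{i\le n}1/i\le1+\ln n$. Sum over $u$, and fix an order that attains the bound. ∎

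Call $J\subseteq F$ *independent* if $r^e_f\le\varepsilon$ for all distinct $e,f\in J$.

**Property 3 (Independent sets are small).** *Let $k\ge2$ be an integer with $8k\varepsilon<1$. Every independent set has at most $\Lambda=O(kn^{1+1/k}\log n)$ arcs.*

*Proof.* Let $J_o$ consist of the arcs of $J$ with center $o$. For $e\in J_o$, let $\varphi_e(w)$ be the weight of the thin sets of $\mathcal L_e$ that contain $o$ and $w$. This function is nonincreasing along $\preceq_o$.

A thin set that contains both ends of an arc $uv\in J_o$ contains $o$, and the sets of $\mathcal L_e$ containing $o$ form a chain. So the contribution of the thin sets to $r^e_{uv}$ is

$$\min(\varphi_e(u),\varphi_e(v)).\tag{8}$$

Let $e_0$ maximize $\lambda_e$ over $J_o$. Split the other arcs $e=ab$ of $J_o$ into 16 classes, according to:

- the chain of $\preceq_o$ containing $a$, and the chain containing $b$;
- whether $\varphi_{e_0}(a)\le\varphi_{e_0}(b)$;
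- whether $\varphi_e(a)\le\varphi_e(b)$.

View a class as a bipartite graph, with tails on the left and heads on the right. We claim that it has at most $ktn_o$ arcs, where $t=\lfloor n^{1/k}\rfloor+1$.

Suppose not. Assume that $\varphi_e(a)\le\varphi_e(b)$ for the arcs $e=ab$ of this class, the other case being symmetric. Order the tails along their chain, and the heads in the reverse order of theirs. Lemma 5 gives a cycle of length $2j\le2k$ whose smallest tail $a$ and smallest head $b$ form one of its arcs, $e=ab$. Every arc $uv$ of the cycle satisfies

$$\varphi_e(u)\le\varphi_e(a)\le\varphi_e(b)\le\varphi_e(v).$$

So (8) depends only on the tail along this cycle. By the choice of the class, the analogous term for $e_0$ also depends only on the tail, or only on the head.

Let $\gamma$ be the alternating sum along the cycle, with a plus sign on $e$. It cancels these terms and the terms $\alpha_u+\beta_v$. For any set $S$,

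$$\mathbf 1_S(u)\mathbf 1_S(v)=\tfrac12\big(\mathbf 1_S(u)+\mathbf 1_S(v)\big)-\tfrac12|\mathbf 1_S(u)-\mathbf 1_S(v)|,$$

so $S$ contributes at most $j/2$ times its weight to $\gamma$, in absolute value. The sets that are not thin therefore contribute at most $3j\varepsilon$, for either certificate.

Independence gives $\gamma(r^e)\ge1-j\varepsilon$ and $\gamma(r^{e_0})\le j\varepsilon$. Hence

$$\lambda_e\gamma(c)\ge1-4j\varepsilon>0,\qquad\lambda_{e_0}\gamma(c)\le4j\varepsilon.$$

Since $\lambda_e\le\lambda_{e_0}$, we obtain $1\le8j\varepsilon\le8k\varepsilon$, a contradiction.

Thus $|J_o|\le1+16ktn_o$. Sum over $o$, using Lemma 6(b). ∎

**Theorem 4 (The order of the exponent).** *If $k\ge2$ is an integer and $\varepsilon<1/(8k)$, then $N(n,\varepsilon)=O(kn^{1+1/k}\log^2n)$. Consequently, for every fixed $\varepsilon\in(0,1)$ and all large $n$,*

$$n^{1+\varepsilon/2}\le N(n,\varepsilon)\le n^{1+16\varepsilon}.$$

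*Proof.* Let $F'\subseteq F$ be the set of arcs not yet removed, and let

$$\omega=\max_{e\in F'}|\{f\in F':r^e_f>\varepsilon\}|.$$

Join distinct $e,f\in F'$ if $r^e_f>\varepsilon$ or $r^f_e>\varepsilon$. Each $e$ belongs to its own set in the maximum above, so this graph has average degree at most $2(\omega-1)$. By Turán's theorem it has an independent set of size at least $|F'|/(2\omega)$. Property 3 gives $\omega\ge|F'|/(2\Lambda)$.

So one dual solution removes a fraction $1/(2\Lambda)$ of $F'$, and $O(\Lambda\log n)$ of them remove $F$.

For $\varepsilon<1/16$, take $k=\lceil1/(8\varepsilon)\rceil-1$. Then $k\ge2$ and $1/k\le8\varepsilon/(1-8\varepsilon)<16\varepsilon$. For $\varepsilon\ge1/16$ the upper bound is trivial. The lower bound is Theorem 2. ∎

## 6. Application to the symmetric TSP and 1-tree filtering

The symmetric subtour relaxation has the constraints $x(\delta(v))=2$, $x(\delta(S))\ge2$ and $0\le x\le1$. Propagators usually reach it through Lagrangian relaxation (Held and Karp, 1970; Benchimol et al., 2012). They choose multipliers for the degree equations and remove every edge whose cheapest 1-tree has Lagrangian cost above $\overline Z$.

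**Corollary 1 (Held–Karp multipliers).** *The lower bounds of Theorems 1 and 2 hold for symmetric instances on $3n$ vertices. They remain true if a round consists of choosing any multipliers and removing edges by the exact 1-tree test above.*

*Proof.* Use the vertex splitting of Karp (1972). Replace each vertex $v$ of $G$ by a path $v^-v^0v^+$, and each arc $uv$ by the edge $u^+v^-$. Give these edges cost 0 and all others cost 1.

In a point of cost 0, the path edges have value 1. The degree equations then become those of $L(G)$, and the cuts that split no path become its subtour inequalities. A cut containing two path edges is satisfied. A cut containing exactly one also contains all arcs entering, or all arcs leaving, some nonempty proper subset of $V$, so it is satisfied too. The points of cost 0 therefore correspond exactly to $L(G)$, and the tours of cost 0 to the Hamiltonian circuits of $G$.

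It remains to establish (1) for the 1-tree test. Let $T^*$ be a 1-tree of minimum Lagrangian cost $w$, and let $r_e\ge0$ be the increase when $e$ is imposed. The 1-trees are the bases of a matroid. By Brualdi (1969), for every 1-tree $T$ there is a bijection $\tau:T\setminus T^*\to T^*\setminus T$ such that each $T^*-\tau(e)+e$ is a 1-tree. Summing these exchanges shows that $T$ has Lagrangian cost at least $w+\sum_{e\in T}r_e$.

Every point $x$ of the subtour relaxation is a convex combination of 1-trees (Held and Karp, 1970), and its Lagrangian cost is $cx$. Thus $cx\ge w+rx$, which is all that Property 2 requires of a round. ∎

## Conclusion

The bound of $n$ dual solutions depends on the formulation being ideal. For the subtour relaxation, matching the strength of probing takes $\Theta(n^2)$ dual solutions in the worst case, however they are chosen. Restricting attention to arcs of level at most a fixed $\varepsilon$ lowers the exponent when $\varepsilon<1/2$, but never to 1.

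The lower bounds concern filtering by reduced costs in this relaxation. They do not rule out faster filtering by cutting planes or by combinatorial reasoning. The upper bounds use a certificate for every arc, so they bound the size of a family and not the number of LP calls needed to find it. We leave open the case $\varepsilon=1/2$ and the exact exponent below it.

## Annex

*End of the proof of Property 1.* Let $\mu=\max\{x(I):x\in Q\}<1$. By duality there are $\lambda\ge0$ and $\pi'\ge0$ with

$$\lambda c-\pi'A\ge\mathbf 1_I,\qquad\lambda\overline Z-\pi'b=\mu.$$

Take any dual solution $\pi_0$, and put $\pi=(\pi_0+\theta\pi')/(1+\theta\lambda)$ for $\theta>0$. Then

$$(1+\theta\lambda)(c-\pi A)\ge\theta\,\mathbf 1_I,\qquad(1+\theta\lambda)(\overline Z-\pi b)=\overline Z-\pi_0b+\theta\mu.$$

The last quantity is less than $\theta$ when $\theta$ is large. So $\pi$ is a dual solution that removes $I$. ∎

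*Proof of Lemma 5.* Let $\Gamma_0$ be the graph. For $i=1,\dots,k$, treat the left side if $i$ is odd and the right side if $i$ is even. Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by deleting, at each node of the treated side, the $t$ edges to its largest neighbors, or all its edges if it has fewer. Each step deletes at most $t\nu$ edges, so $\Gamma_k$ has an edge.

At its end on the side treated at step $i$, an edge of $\Gamma_i$ meets $t$ edges of $\Gamma_{i-1}$ that lead to nodes larger than its other end. Starting from an edge of $\Gamma_k$, we therefore obtain $t^k$ paths $w_0w_1\dots w_k$ with a common first node and with $w_{i+2}>w_i$ for all $i$.

Two of them, $w$ and $w'$, end at the same node. Let them first diverge after $w_p$, with $w_{p+1}<w'_{p+1}$. Follow the first path from $w_p$ until it meets the second, and return along the second. This cycle has length at most $2k$, and its smallest nodes on the two sides are $w_p$ and $w_{p+1}$. ∎
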